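# Worst-case convergence of the matching preconditioner for Cahn-Hilliard variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matching Schur complement preconditioner of Bosch, Stoll and Benner for the Newton systems of the regularized Cahn-Hilliard variational inequality. Its two factors do not commute, and the preconditioned matrix can have non-real eigenvalues. We ask where these eigenvalues lie and how many iterations they can cost.

We assume exact solves with both factors, a time step that stays a fixed margin below the convexity bound, and an inactive set that is not vanishingly small. Let $\ell=(\tau\gamma\varepsilon)^{1/4}$, where $\tau$ is the time step and $\gamma\varepsilon$ the gradient energy coefficient. For thin interfaces, split-preconditioned GMRES halves the residual in $O(\ell^{-1}\log\ell^{-1})$ steps, uniformly in the mesh, the penalty parameter and the active set. The exponent is sharp.

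On the unit square we also determine the worst case when the time step is divided differently between the factors. If the first factor is $M+\ell^\kappa K$ with $0<\kappa<2$, the exponent is $\max\{1-\kappa/2,\min(\kappa,1)\}$. Its unique minimum is $2/3$.

## 1. Introduction

The Cahn-Hilliard equation with a double obstacle potential [3] describes phase separation after a deep quench. It is the $H^{-1}$-gradient flow of

$$\int_\Omega \frac{\gamma\varepsilon}{2}|\nabla u|^2+\frac1{2\varepsilon}(1-u^2)\,dx,\qquad |u|\le1 .$$

Hintermüller, Hinze and Tber [14] replace the constraint by a Moreau-Yosida penalty with parameter $c$ and apply a semi-smooth Newton method. In [7], Bosch, Stoll and Benner carry this over to implicit time steps $\tau<4\gamma\varepsilon^3$. Each Newton step reduces to a system with the matrix $S=M+\tau KM^{-1}L$. Here $M$ and $K$ are the mass and stiffness matrices, and $L$ contains the penalty on the current active set. They precondition $S$ by

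$$\hat S_\alpha=(M+\alpha K)\,M^{-1}\Big(M+\frac\tau\alpha L\Big)\tag{1}$$

with $\alpha=\sqrt\tau$. Their experiments indicate robustness in the mesh size and in $c$, and some of their computed spectra are not real.

We ask whether these non-real eigenvalues matter. Let $\ell=(\tau\gamma\varepsilon)^{1/4}$ and $\mu=\min(\alpha,\ell^2/\alpha)$. Apart from a bounded number of them, the preconditioned eigenvalues have moduli between $\mu$ and $1$, up to constants. The usual reasoning for real spectra then suggests $\mu^{-1/2}$ iterations and recommends $\alpha=\ell$. In the worst case both conclusions are wrong.

Our results assume exact solves with the factors of (1), a margin in the time step restriction, and a non-degenerate inactive set; see (A1) and (A2) below. For $\alpha\le\ell$ we prove that GMRES needs $O(\ell^{-1}\log\ell^{-1})$ steps, for every mesh, penalty parameter and active set. This covers the choice in [7].

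On the unit square, clouds of small droplets force $\ell^{-1+o(1)}$ steps whenever $\alpha=\ell^\kappa$ with $1\le\kappa<2$. The best choice is instead $\alpha=\ell^{2/3}$, which needs $\ell^{-2/3+o(1)}$ steps. When $\tau$ is proportional to $\varepsilon^3$, changing one scalar in the preconditioner therefore lowers the worst-case order from $\varepsilon^{-1}$ to $\varepsilon^{-2/3}$.

Section 2 fixes the setting. In Section 3 we locate the eigenvalues and estimate the resolvent, and in Section 4 we derive upper bounds for GMRES. The droplet clouds are constructed in Section 5 and give matching lower bounds in Section 6. Section 7 relates the results to earlier work, and Section 8 concludes.

## 2. Newton systems and the matching preconditioner

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain with a conforming mesh of rectangular elements. Let $S_h$ be the space of continuous piecewise multilinear functions, $M$ the lumped mass matrix and $K$ the stiffness matrix. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the lumped inner product and norm. This norm is equivalent to the $L^2$-norm, with constants depending only on $d$.

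The Newton matrix of [7] is

$$\begin{bmatrix}M&-L\\ \tau K&M\end{bmatrix},\qquad L=\gamma\varepsilon K+\frac1cG_{\mathcal A}MG_{\mathcal A}-\frac1\varepsilon M,$$

where $G_{\mathcal A}$ is the diagonal indicator matrix of the active nodes. Since $M$ is diagonal, only the system with $S$ needs an iterative solver. We introduce

$$s=\frac{\ell^2}{\alpha},\qquad \theta=\Big(\frac{\tau}{4\gamma\varepsilon^3}\Big)^{1/2},\qquad \mu=\min(\alpha,s),\qquad\Lambda=\log\frac1\ell$$

and the self-adjoint operators

$$A=\alpha M^{-1}K,\qquad B=\frac\tau\alpha M^{-1}L=s^2A-2s\theta+D .$$

Here $D\ge0$ is diagonal and supported on the active nodes. The semi-implicit scheme omits $-M/\varepsilon$ and is included by setting $\theta=0$. The choice $\alpha=\sqrt\tau$ gives $s=\sqrt{\gamma\varepsilon}$.

We fix $\theta_0<1$ and $C_0$, and assume throughout:

**(A1)** $\ell\le1/2$, $\alpha\le1$ and $\theta+s/2\le\theta_0$.

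**(A2)** Some $g_h\in S_h$ vanishes at the active nodes and satisfies $(g_h,1)=1$ and $\|g_h\|_{H^1}\le C_0\ell^{-3}$.

Condition (A2) holds as soon as a resolved cube of side $\ell$ is inactive. Some such condition is necessary: if all nodes are active, one preconditioned eigenvalue tends to zero with $c$.

Constants $C$ may depend on $\Omega$, $\theta_0$, $C_0$ and on auxiliary parameters fixed in the proofs. They never depend on $\ell$, $\alpha$, $c$, the mesh or the active set.

By (A1) we have $\mu\ge\ell^2/2$. The min-max principle, Poincaré's inequality and Weyl's law give

$$A\ge\alpha/C\ \text{ on mean-zero functions},\qquad \#\{\text{eigenvalues of }A\text{ below }\rho\}\le1+C(\rho/\alpha)^{d/2}.\tag{2}$$

Let $P=(1+A)^{-1}$. Since $s^2(1+a)+t^2/(1+a)\ge2st$ for $a\ge0$, we have

$$B+t^2P\ge2s(t-\theta_0)\qquad(t>0).\tag{3}$$

In particular $B\ge-\theta_0^2P$, so $Q=(1+B)^{-1}$ is uniformly bounded. The split-preconditioned Schur complement is

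$$T=P(1+AB)Q=PQ+(1-P)(1-Q).$$

**Definition 1.** The number $k(T)$ is the least $k$ such that $k$ steps of GMRES for $T$ halve the norm of every real initial residual.

A relative tolerance $\mathrm{tol}$ is then reached within $k(T)\lceil\log_2(1/\mathrm{tol})\rceil$ steps.

**Remark 1.** Right preconditioning gives $(1+A)T(1+A)^{-1}$ in place of $T$. This multiplies our residual bounds by at most $\|1+A\|$, which is independent of $c$. Our lower bounds use only eigenvalues, so they hold for left, right and split preconditioning in any inner product.

## 3. Location of the eigenvalues

We compare $T$ with operators in which the lowest modes of $A$ are lifted. Fix $\beta_0\in(0,1)$ such that $\theta_1^2:=\theta_0^2(1+\beta_0)<1$. For $0\le\rho\le\beta_0$ let

$$P_\rho=(1+\max(A,\rho))^{-1},\qquad T_\rho=P_\rho Q+(1-P_\rho)(1-Q).$$

Set $\omega=1-\theta_0^2$, and let $\mathcal D$ be the disc $\{\omega|\lambda|^2\le\operatorname{Re}\lambda\}$.

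**Lemma 1.** *The following statements hold.*

(i) *$\|(T-\lambda)^{-1}\|\le1/\operatorname{dist}(\lambda,\mathcal D)$ for $\lambda\notin\mathcal D$.*

(ii) *$\operatorname{Re}(T_\rho x,x)\ge\min(s,\rho)\|x\|^2/C$. The difference $T-T_\rho$ has norm at most $C\rho$ and rank at most $1+C(\rho/\alpha)^{d/2}$.*

(iii) *Every eigenvalue of $T$ satisfies $|\lambda|\ge\ell^8/C$.*

*Proof.* Write $x=u+w$ with $u=Qx$ and $w=Bu$. Then $T_\rho x=P_\rho u+(1-P_\rho)w$, and

$$\operatorname{Re}(T_\rho x,x)=(P_\rho u,u)+((1-P_\rho)w,w)+(Bu,u).\tag{4}$$

(i) Convexity in each eigenmode of $A$ gives $\|Tx\|^2\le(Pu,u)+((1-P)w,w)$. Together with $B\ge-\theta_0^2P$, this yields $\operatorname{Re}(Tx,x)\ge\omega\|Tx\|^2$. Hence $\|1-2\omega T\|\le1$, which implies (i).

(ii) We have $P_\rho\ge P/(1+\beta_0)$, so (3) gives $P_\rho+B\ge s/C$. Also $1-P_\rho\ge\rho/2$, and the first claim follows from (4). The others follow from (2) and $T-T_\rho=(P-P_\rho)(2Q-1)$.

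(iii) Let $Tx=\lambda x$ with $\|x\|=1$, and let $w_\Omega$ be the mean of $w$. Equation (4) with $\rho=0$ gives

$$s\|u\|^2+\alpha\|w-w_\Omega\|^2\le C|\lambda|,\qquad s^2(Au,u)\le(Bu,u)+2s\|u\|^2\le C|\lambda| .$$

Since $Dg_h=0$, we have $|(w,g_h)|=|(u,(s^2A-2s\theta)g_h)|\le C\ell^{-3}|\lambda|^{1/2}$. Now $w_\Omega=(w,g_h)-(w-w_\Omega,g_h)$. Therefore $1=\|x\|\le C\ell^{-3}(|\lambda|/\mu)^{1/2}$. ∎

The disc $\mathcal D$ touches the origin, but the non-real eigenvalues stay away from it. To see this we use the variable $z=\lambda/(1-\lambda)$. The equation $(T-\lambda)x=f$ becomes

$$(1-zA)Pu+(A-z)Pw=(1+z)f .$$

For $z\ne\pm1$, the polynomials $a-z$ and $za-1$ have no common zero. Solving mode by mode, we find a vector $v$ with

$$u=(A-z)v+\frac{1+z}{1-z}f,\qquad w=(zA-1)v+\frac{1+z}{1-z}f.\tag{5}$$

We combine this with the fact that $(w,u)=(Bu,u)$ is real, and with the identity

$$(a-\bar z)(za-1)=za^2+\bar z-(1+|z|^2)a.\tag{6}$$

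**Theorem 2.** *Every non-real eigenvalue of $T$ satisfies*

$$(1+s^2)\operatorname{Re}z+s\theta(1+|z|^2)\ \ge\ s\big(1+(1+s^2)|z|^2+4s\theta\operatorname{Re}z\big)^{1/2}.$$

*For $\theta=0$ this means that $\operatorname{Re}z>0$ and $(\operatorname{Re}z)^2-s^2(\operatorname{Im}z)^2\ge s^2/(1+s^2)$.*

*Proof.* Take $f=0$ and $\|v\|=1$ in (5), and put $m_j=(A^jv,v)$. By (6), $\operatorname{Im}(w,u)=0$ gives $m_2=1$. The inequality $(w,u)\ge((s^2A-2s\theta)u,u)$ then reads

$$2(1+s^2)\operatorname{Re}z+2s\theta(1+|z|^2)\ge m_1\big(1+(1+s^2)|z|^2+4s\theta\operatorname{Re}z\big)+s^2m_3 .$$

The bracket is positive because $2s\theta\le\theta_0^2<1$. We conclude by using $m_1m_3\ge m_2^2=1$ and the arithmetic-geometric mean inequality. ∎

Since $T$ is not normal, we also need a quantitative version.

**Lemma 3.** *There is a constant $\beta_1>0$ such that the following bounds hold for non-real $\lambda$.*

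(i) *If $|\lambda|\le\beta_1$ and $\operatorname{Re}\lambda\le\beta_1s$, then $\|(T-\lambda)^{-1}\|\le C/s+C/|\operatorname{Im}\lambda|$.*

(ii) *If $0<\rho\le\beta_0$ and $|\lambda|\le\beta_1\rho$, then $\|(T_\rho-\lambda)^{-1}\|\le C/|\operatorname{Im}\lambda|$.*

*Proof.* Suppose that $|z|\le1/2$ and that $B\ge b(A)$ for a function $b$ with $|b|\le1$. In (5), put $W^2=((1+A^2)v,v)$ and $\mathcal E=\|f\|(W+\|f\|)$. Then $\|x\|\le C(W+\|f\|)$.

From $\operatorname{Im}(w,u)=0$ we obtain $|\operatorname{Im}z|\,|((1-A^2)v,v)|\le C\mathcal E$. Combined with $(w,u)\ge(b(A)u,u)$, this gives, for every real $t$,

$$(G_t(A)v,v)\le C\big(1+|t|/|\operatorname{Im}z|\big)\mathcal E,$$

where

$$G_t(a)=(1+|z|^2)a+b(a)(a^2+|z|^2)-(1+a^2+2ab(a))\operatorname{Re}z+t(1-a^2).$$

Suppose that $0<|t|\le1$ and $G_t(a)\ge|t|(1+a^2)/2$ on the spectrum of $A$. Then

$$\|x\|\le C\big(1/|t|+1/|\operatorname{Im}z|\big)\|f\| .$$

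It remains to choose $b$ and $t$. Note that $0\le1+a^2+2ab\le2(1+a^2)$ and $\operatorname{Re}z\le4\max(\operatorname{Re}\lambda,0)$.

(i) Take $b(a)=\min(s^2a-2s\theta,s/2)$ and $t=(1-\theta_0)s/4$. Then $a+b(a)a^2\ge2ta^2$, so

$$G_t(a)\ge\big(t-2\max(\operatorname{Re}z,0)\big)(1+a^2)-2s|z|^2 .$$

This suffices if $\beta_1$ is small.

(ii) Replace $A$ by $\max(A,\rho)$. Take $b(a)=-\theta_1^2/(1+a)$ and $t=-(1-\theta_1^2)\rho/2$. For $a\ge\rho$ we have $a+b(a)a^2\ge2|t|$. Hence $G_t(a)\ge(|t|-3|z|)(1+a^2)$, which again suffices. ∎

## 4. Upper bounds for GMRES

We use the residual polynomial to remove exceptional eigenvalues. The next lemma counts them and bounds the remaining resolvent.

**Lemma 4.** *Let $U\subset\mathbb C$ be a bounded domain containing $-1$, let $U'\subset U$ be compact, and let $H\ge1$. Suppose that $T-T'$ has rank at most $r$, where $r\ge1$, and that*

$$\|T-T'\|\le H\rho,\qquad\|(T+\rho)^{-1}\|\le H/\rho,\qquad \|(T'-\lambda)^{-1}\|\le H/\rho\quad(\lambda\in\rho U).$$

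*Then there are $n\le Cr$ eigenvalues $\lambda_j\in\rho U$ of $T$, possibly repeated, such that*

$$\prod_{j=1}^n\frac{\lambda-\lambda_j}{\rho}\,(T-\lambda)^{-1}$$

*is holomorphic near $\rho U'$ and has norm at most $e^{Cr}/\rho$ on $\rho U'$. Here $C$ depends only on $U$, $U'$ and $H$.*

*Proof.* By scaling we may take $\rho=1$. Put $g(\lambda)=\det(1+(T-T')(T'-\lambda)^{-1})$. If $X$ has rank $r$, then both $\det(1+X)$ and $\det(1+X)(1+X)^{-1}$ are bounded by $(1+\|X\|)^r$. Thus $g$ and $g(\lambda)(T-\lambda)^{-1}$ are bounded by $e^{Cr}$ on $U$. Exchanging $T$ and $T'$ gives $|g(-1)|\ge e^{-Cr}$.

Choose a domain $U''\Subset U$ containing $U'$ and $-1$. By Jensen's inequality, $g$ has at most $Cr$ zeros $\lambda_j$ in $U''$. The quotient $g_1=g/\prod_j(\lambda-\lambda_j)$ has no zero in $U''$. It satisfies $|g_1|\le e^{Cr}$ there by the maximum principle, and $|g_1(-1)|\ge e^{-Cr}$. Harnack's inequality for $Cr-\log|g_1|$ now gives $|g_1|\ge e^{-Cr}$ on $U'$. ∎

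We first apply the lemma at the scale $r_0=\mu/C_1$, with $C_1$ large. Take $T'=T_{\beta_0\mu}$, $U=\{|\lambda|<4\}$ and $U'=\{|\lambda|\le2\}$. Lemma 1 verifies the hypotheses with bounded $r$, and also bounds the $|\lambda_j|$ from below. We obtain a polynomial $q_0(\lambda)=\prod_j(1-\lambda/\lambda_j)$ of bounded degree such that

$$\|q_0(\lambda)(T-\lambda)^{-1}\|\le C\ell^{-C}\qquad(|\lambda|\le2r_0).\tag{7}$$

Moreover $|q_0|\le C\ell^{-C}$ on bounded sets.

**Theorem 5.** *Assume (A1), (A2) and $\alpha\le\ell$. Then $k$ steps of GMRES reduce the residual by a factor of at most $C\ell^{-C}e^{-k\ell/C}$. In particular,*

$$k(T)\le C\ell^{-1}\log\ell^{-1}.$$

For $\alpha=\sqrt\tau$, the condition $\alpha\le\ell$ reads $\tau\le\gamma\varepsilon$.

*Proof.* For a small constant $\beta>0$, consider the disc

$$\mathcal B=\{2\operatorname{Re}\lambda-\omega|\lambda|^2\ge\beta s\}=\{|1-\omega\lambda|^2\le1-\omega\beta s\}.$$

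By Lemma 1(i), eigenvalues with $\operatorname{Re}\lambda>\beta s$ lie inside $\mathcal B$. The others are real by Lemma 3(i).

On $\partial\mathcal B$ we have $\omega|\lambda|^2-\operatorname{Re}\lambda=\operatorname{Re}\lambda-\beta s$. Boundary points with $\operatorname{Re}\lambda\ge2\beta s$ therefore have distance at least $s/C$ from $\mathcal D$. The remaining boundary points lie in the range of Lemma 3(i).

Choose $C_1$ so large that $r_0\le\beta s/10$. With another large constant $C_2$, let

$$\mathcal R=\mathcal B\cup\{r_0\le\operatorname{Re}\lambda\le\beta s,\ |\operatorname{Im}\lambda|\le r_0/C_2\}.$$

By these observations and (7), $q_0(\lambda)(T-\lambda)^{-1}$ has poles only in the interior of $\mathcal R$, and it is bounded by $C\ell^{-C}$ on $\partial\mathcal R$.

Put $m=\lceil3/(\omega\beta s)\rceil$, $y(\lambda)=(1-\omega\lambda)^m$ and $\nu=1-y(r_0)$. Then $\nu\le1/2$, and $\nu$ is comparable to $\alpha/s$. On $\mathcal B$ we have $|y|\le1/4$. On the rectangle we have $|y|\le1$, and $y$ lies within $C\nu/C_2$ of $[0,1-\nu]$.

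With the Chebyshev polynomial $\mathcal C_n$, define

$$p_1=y^n\,\frac{\mathcal C_n(y/(1-\nu))}{\mathcal C_n(1/(1-\nu))}.$$

The denominator is at least $e^{n\sqrt\nu}/2$. We have $|\mathcal C_n(\zeta)|\le2^n$ for $|\zeta|\le1/2$, and $|\mathcal C_n(\zeta)|\le e^{Cn\sqrt r}$ within distance $r\le1$ of $[-1,1]$. For large $C_2$ it follows that $|p_1|\le2e^{-n\sqrt\nu/2}$ on $\mathcal R$.

Cauchy's formula on $\partial\mathcal R$ gives $\|(q_0p_1)(T)\|\le C\ell^{-C}e^{-n\sqrt\nu/2}$. The polynomial $q_0p_1$ equals $1$ at the origin and has degree at most $2mn+C$. Finally, $\sqrt\nu/m$ is comparable to $\sqrt{\alpha s}=\ell$. ∎

For larger $\alpha$, the operator $A$ has few small eigenvalues. This limits the number of eigenvalues of $T$ away from the real axis and leads to a better bound.

**Theorem 6.** *Assume (A1) and (A2). For every $\eta>0$,*

$$k(T)\le C_\eta\,\ell^{-\eta}\big(\alpha^{-d/2}+\sqrt\alpha/\ell\big).$$

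*In particular, $\alpha=\ell^{2/(d+1)}$ gives $k(T)\le C_\eta\ell^{-d/(d+1)-\eta}$.*

*Proof.* Fix a small angle $\varphi$ and a small constant $\rho_1$. For each $\rho=2^jr_0\le\rho_1$ with $j\ge0$, apply Lemma 4 with $T'=T_{4\rho/\beta_1}$ and

$$U=\{\tfrac14<|\lambda|<4,\ |\arg\lambda|>\tfrac\varphi2\},\qquad U'=\{\tfrac12\le|\lambda|\le2,\ |\arg\lambda|\ge\varphi\}.$$

Lemmas 1 and 3(ii) verify the hypotheses with $r\le1+C(\rho/\alpha)^{d/2}$. Let $q$ be the product of $q_0$ and all the resulting factors $1-\lambda/\lambda_j$.

The scales $\rho\le\alpha$ contribute $O(\Lambda)$ factors, each of size at most $C\ell^{-8}$ on bounded sets. The other scales contribute $O(\alpha^{-d/2})$ factors, and for these

$$\sum_j|\lambda_j|^{-1}\le C\sum_\rho\rho^{-1}(\rho/\alpha)^{d/2}\le Cm,\qquad m:=\alpha^{-d/2}\Lambda .$$

On bounded sets, every subproduct of $q$ is therefore at most $e^{C\Lambda^2+Cm|\lambda|}$.

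Consider the set

$$\mathcal R=\{r_0\le|\lambda|\le\rho_1,\ |\arg\lambda|\le\varphi\}\cup\{|\lambda|\ge\rho_1,\ \operatorname{dist}(\lambda,\mathcal D)\le\beta\}.$$

We take $\beta$ so small that $|1-\omega\lambda|\le e^{-|\lambda|/C}$ on $\mathcal R$. By (7) and Lemmas 1(i) and 4, the function $q(\lambda)(T-\lambda)^{-1}$ has poles only in the interior of $\mathcal R$. Its norm on $\partial\mathcal R$ is at most $e^{C\Lambda^2+Cm|\lambda|}$.

The first part of $\mathcal R$ lies in the convex sector

$$\Sigma=\{r_0/2+re^{i\psi}:0\le r\le1,\ |\psi|\le3\varphi\}.$$

Let $\Phi$ be the exterior conformal map of $\Sigma$ and $F_n$ its Faber polynomials. For convex sets, $|F_n|\le2$ on the set and $|F_n-\Phi^n|\le1$ outside it [15]. The exterior angle at the vertex is $2\pi-6\varphi$, so

$$\log|\Phi(0)|\ge\mu^\sigma/C,\qquad\sigma=\pi/(2\pi-6\varphi).$$

On the second part of $\mathcal R$ we have $|F_n|\le e^{Cn}$.

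Now take $p=q\,(1-\omega\lambda)^NF_n/F_n(0)$, where $N$ is a sufficiently large multiple of $\lceil m\rceil+n$. For $n\ge C\mu^{-\sigma}$, Cauchy's formula gives

$$\|p(T)\|\le e^{C\Lambda^2-n\mu^\sigma/C}.$$

Hence $k(T)\le C(\alpha^{-d/2}\Lambda+\mu^{-\sigma}\Lambda^2)$. The claim follows by choosing $\varphi$ small, since $\mu\ge\ell^2/2$ and $\mu^{-1/2}\le\alpha^{-d/2}+\sqrt\alpha/\ell$. ∎

## 5. Clouds of droplets

From now on $\Omega=(0,1)^2$, the meshes consist of equal squares, and $\theta\in[0,1)$ is fixed. We let $\ell\to0$ with $\log\alpha/\log\ell\to\kappa\in(0,2)$. Put $\delta=\max(\alpha,s)$, so that $\mu\delta=\ell^2$. We fix $\eta>0$ with $10\eta<\min(\kappa,2-\kappa)$ and write $J=[\delta\ell^{-\eta}/4,\,4\ell^\eta]$.

### 5.1. The limit problem

Let $I\Subset\Omega$ be a finite union of open axis-parallel squares with disjoint closures. We call these squares droplets and declare all nodes outside $I$ active.

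We identify nodal vectors isometrically with functions that are constant on the dual cells, and extend $P$ and $Q$ by zero to $L^2(\Omega)$. As $c\to0$, the matrix $Q$ tends to the inverse of the inactive block of $1+B$, extended by zero. This block is diagonalized by sampled sines, and $P$ by sampled cosines. The eigenpairs converge as $h\to0$, and the high modes are uniformly small. Thus $P$ and $Q$ converge in norm to

$$(1+A)^{-1}\quad\text{and}\quad(1+B_I)^{-1}\mathbf 1_I .$$

Here $A=-\alpha\Delta$ has Neumann conditions on $\partial\Omega$, and $B_I=-s^2\alpha\Delta-2s\theta$ has Dirichlet conditions on $\partial I$.

We call the resulting limit operator $T_I$. Since $T_I-1$ is compact, every eigenvalue $\lambda\ne1$ of $T_I$ is a limit of matrix eigenvalues. The bounds of Lemma 3 also pass to the limit.

For non-real $z$ define

$$\mathcal L_I(z)=(1-z^2)^{-1}(-\alpha\Delta-z)+(B_I-z)^{-1}\mathbf 1_I .$$

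Suppose that $v\ne0$ solves $\mathcal L_I(z)v=0$ in $\Omega$ with Neumann conditions. Then $u=(A-z)v$ is supported in $\bar I$, and $w=(zA-1)v$ equals $B_Iu$ on $I$. As in (5), $u+w$ is an eigenvector of $T_I$ for the eigenvalue $z/(1+z)$.

We first study $\mathcal L_I(z)$ on the whole plane, as a map from $H^1(\mathbb R^2)$ to its dual. We use the norm

$$\|v\|_z^2=\alpha\|\nabla v\|^2+|z|\,\|v\|^2$$

and denote the dual norm by $\|\cdot\|_*$. The operator is Fredholm of index zero. We call $z$ singular if it is not invertible.

### 5.2. One cell

Fix a large number $R$, and let $\rho\in J$ and $t\in[1,2]$. Tile the plane by squares $W$ of side $\ell/\rho$, and keep those inside the disc of radius $R\sqrt{\alpha/\rho}$ about the origin. In each of them place a concentric droplet $E$ of side $t\ell$. The union of these droplets is called a cell with parameter $\rho$. Note that $|E|=t^2\rho^2|W|$.

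Let $v_W$ be the mean of $v$ over $W$. Poincaré's inequality, applied on $W$ and along a dyadic chain of squares from $E$ to $W$, gives

$$\rho\|v-v_W\|_W+\|v-v_W\|_E\le C\Lambda\sqrt{s\alpha}\,\|\nabla v\|_W.\tag{8}$$

After scaling $E$ to the unit square, $B_E$ becomes $s(-t^{-2}\Delta-2\theta)$. If $|z|/s\to\infty$ and $\arg z$ stays in a compact subset of $(0,\pi)$, the spectral theorem therefore gives

$$\|z(B_E-z)^{-1}\|\le C,\qquad\|z(B_E-z)^{-1}1+1\|_E=o(1)\,\|1\|_E.\tag{9}$$

**Lemma 7.** *Let $0<\varphi<1$, and let $R$ be sufficiently large. There is $r_*\in[1/2,3]$ such that the following statements hold for small $\ell$, uniformly in $\rho\in J$.*

(i) *For some $t\in[1,2]$, the cell has a singular point with $|z|=r_*\rho$ and $|\arg z-\pi/2|\le\varphi/2$.*

(ii) *Let $\mathcal K$ be a fixed compact subset of the upper half-plane. For each $t$ there is a set $Z$ of at most $C$ points such that*

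$$\|\mathcal L_I(z)^{-1}\|\le C\big(1+\rho/\operatorname{dist}(z,Z)\big)^C\qquad(z\in\rho\mathcal K).$$

*Proof.* Let $z=\rho\zeta$, with $\zeta$ in a compact subset of the upper half-plane. In the form $((B_E-z)^{-1}v,v')_E$, replace both functions by their means over $W$. By (8) and (9), this form differs from $-t^2\rho^2z^{-1}(v,v')_W$ by an error whose sum over all $W$ is at most

$$C\big(o(1)+\Lambda\sqrt{s/\rho}\big)\|v\|_z\|v'\|_z=o(1)\,\|v\|_z\|v'\|_z .$$

Now rescale space by $\sqrt{\alpha/\rho}$. The tiles then have side $\sqrt{s/\rho}\to0$, and they exhaust the disc of radius $R$. Using $H^1\subset L^4$, we see that $\rho^{-1}\mathcal L_I(\rho\zeta)$ converges in operator norm to

$$\mathcal L^t(\zeta)=-\Delta-\zeta-t^2\zeta^{-1}\mathbf 1_{\{|x|<R\}} .$$

The convergence is uniform in $t$ and $\rho$, and locally uniform in $\zeta$.

(ii) Take a domain that contains $\mathcal K\cup\{3i\}$ and is relatively compact in the upper half-plane. After multiplication by $(-\Delta-\zeta)^{-1}$, the rescaled operator has the form $1+X(\zeta)$ on $H^1$. Here $X$ is within $o(1)$ of a compact family of compact operators. Hence there is a fixed projection $\Pi$ of finite rank with $\|X(1-\Pi)\|\le1/2$.

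The singular points are the zeros of

$$g(\zeta)=\det\big(1+(1+X(1-\Pi))^{-1}X\Pi\big).$$

Both $g$ and $g\,(1+X)^{-1}$ are uniformly bounded. Also $|g(3i)|\ge1/C$, because $\mathcal L^t(3i)$ is coercive. The Jensen and Harnack argument of Lemma 4 now proves (ii).

(i) We seek a null function of $\mathcal L^t(\zeta)$ that equals $J_0(\xi|x|/R)$ inside the disc and a multiple of $K_0(\sqrt{-\zeta}\,|x|)$ outside. Here $J_n$ and $K_n$ are the Bessel functions. The conditions are

$$\zeta+\frac{t^2}\zeta=\frac{\xi^2}{R^2},\qquad J_0(\xi)=\frac{\xi J_1(\xi)}{R}\,\frac{K_0(R\sqrt{-\zeta})}{\sqrt{-\zeta}\,K_1(R\sqrt{-\zeta})}.$$

For bounded $\xi$, the first equation determines $\zeta=it+O(R^{-2})$. The right-hand side of the second is then $O(1/R)$. By Rouché's theorem, there is a unique solution $\xi$ near the first zero of $J_0$. For large $R$ we thus obtain a continuous branch $\zeta_0(t)$ of singular points with $|\zeta_0(t)-it|\le\varphi/10$.

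The modulus of this branch is not constant, so we can choose $t_0$ at which it is not locally constant. Take a small closed disc about $\zeta_0(t_0)$ that contains no other singular point of $\mathcal L^{t_0}$. Choose $t_1$ with $|\zeta_0(t_1)|\ne|\zeta_0(t_0)|$, so close to $t_0$ that no singular point meets the boundary of the disc in between. Let $r_*$ lie strictly between the two moduli.

For fixed $\ell$, the operator $\mathcal L_I$ is norm continuous in $t$, by strong continuity on $L^2$ and Rellich's theorem. The zeros of $g$ therefore move continuously. For small $\ell$, none crosses the boundary of the disc. At $t_0$, all zeros in the disc lie on one side of the circle $|\zeta|=r_*$. At $t_1$, at least one lies on the other side. Hence a zero lies on this circle for some intermediate $t$. ∎

### 5.3. Many cells

Cells whose parameters are far from $|z|$ create no singular points near the imaginary axis, however many of them there are.

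**Lemma 8.** *There are absolute constants $\varphi_0,\beta_2>0$ with the following property, for large $R$ and small $\ell$. Let $|z|\in J$ and $|\arg z-\pi/2|\le\varphi_0$. Let $I$ be a finite union of translated cells with parameters $\rho_j$, whose doubled discs are disjoint. If all $\rho_j\le\beta_2|z|$, or if all $\rho_j\ge R^2|z|$, then $\|\mathcal L_I(z)^{-1}\|\le C$.*

*Proof.* All constants in this proof are independent of $R$. We may omit the factor $(1-z^2)^{-1}$, since this changes the operator by $o(1)$.

In the first case, (8) and (9) bound the norm of $(B_I-z)^{-1}\mathbf 1_I$ by $C(\beta_2^2+\Lambda^2s/|z|)$. This is a small perturbation of the coercive operator $-\alpha\Delta-z$.

In the second case, let $u=(B_I-z)^{-1}\mathbf 1_Iv$ and $F=(-\alpha\Delta-z)v+u$. Put

$$X=\alpha\|\nabla v\|^2,\qquad Y=|z|\|v\|^2,\qquad U=|z|\|u\|^2,\qquad\mathcal E=\|F\|_*\big(\|v\|_z+\|F\|_*\big).$$

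Test with $v$, and use $(u,v)=(B_Iu,u)-\bar z\|u\|^2$ and $B_I\ge-2s$. The imaginary and real parts give

$$|U-Y|\le C\mathcal E,\qquad X\le3\varphi_0Y+C\mathcal E.\tag{10}$$

Let $d_j=R\sqrt{\alpha/\rho_j}$ be the radius of cell $j$, and let $O_j$ be its doubled disc. Set $N=\sum_j\alpha d_j^{-2}\|v\|_{O_j}^2$. On each tile of cell $j$, (8) and (9) yield

$$\rho_j^2\|v\|_W^2\le C\big(|z|^2\|u\|_E^2+\Lambda^2s\alpha\|\nabla v\|_W^2\big).$$

The tiles fill a fixed fraction of $O_j$. Poincaré's inequality on $O_j$ and $\alpha d_j^{-2}=\rho_j/R^2\ge|z|$ therefore give

$$N\le C(R^{-4}U+X).\tag{11}$$

Finally, test with $\chi v$, where the real cutoff $\chi\in[0,1]$ equals $1$ on the cells, is supported in $\bigcup_jO_j$, and satisfies $|\nabla\chi|\le C/d_j$ on $O_j$. The imaginary part gives $U\le C(X+N+\mathcal E)$. For large $R$, (11) turns this into $U\le C(X+\mathcal E)$. For small $\varphi_0$, (10) then yields $X+Y\le C\mathcal E$. This proves $\|v\|_z\le C\|F\|_*$. ∎

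**Proposition 9.** *Let $\varphi>0$. For small $\ell$ there are a mesh, a penalty parameter and an active set satisfying (A2), for which $T$ has the following eigenvalues $z/(1+z)$.*

(a) *For every $r\in[\delta\ell^{-\eta},\ell^\eta]$, there is one with $\big||z|-r\big|\le2\alpha\Lambda^6$ and $|\arg z-\pi/2|\le\varphi$.*

(b) *For every $r\in[\mu,\delta/C]$, there is a real one with $|z-r|\le C\sqrt{\mu r}$.*

*Proof.* We may assume that $\varphi\le\min(\varphi_0,1/2)$. Choose radii $r_i$ with spacing $\alpha\Lambda^6$ in the interval in (a). For each of them, take the cell from Lemma 7(i) with $\rho_i=r_i/r_*$, and let $z_i$ be its singular point.

Place each cell at the centre of its own square of side $\Lambda^2\sqrt{\alpha/\rho_i}$. These sides tend to zero, and the total area is at most

$$C\Lambda^4\alpha\sum_ir_i^{-1}\le C/\Lambda .$$

The squares can therefore be packed disjointly into $[\frac18,\frac38]\times[\frac18,\frac78]$, for instance in rows by decreasing size. Add their mirror images in the line $x_1=1/2$, and let $I$ be the union of all droplets.

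(a) The Neumann operator $\mathcal L_I(z)$ is invertible exactly when

$$\mathcal M(z)=1+(1-z^2)\mathbf 1_I(A-z)^{-1}\mathbf 1_I(B_I-z)^{-1}$$

is invertible on $L^2(I)$. In that case $\mathcal M^{-1}=1-\mathbf 1_I\mathcal L_I^{-1}(B_I-z)^{-1}$. The same identities hold on the whole plane.

Fix $i$ and let $|z-z_i|\le\alpha$. We divide the cells into groups. Those with $\rho_j\le\beta_2r_i/2$ form one group, those with $\rho_j\ge2R^2r_i$ form another, and each remaining cell forms a group by itself. Different groups are at distance at least $\Lambda^2\sqrt{\alpha/r_i}/C$ from one another and from $\partial\Omega$.

The kernel of $(A-z)^{-1}$ is the sum of $(2\pi\alpha)^{-1}K_0(\sqrt{-z/\alpha}\,|x-x'|)$ over the reflected images of $x'$. By the exponential decay of $K_0$,

$$\|\mathcal M(z)-\mathcal M_0(z)\|\le C\ell^{-C}e^{-\Lambda^2/C},\tag{12}$$

where $\mathcal M_0$ is the direct sum of the whole-plane operators of the groups.

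The sets $Z$ of Lemma 7(ii) contain $O(\ell^{-2})$ points in total. Hence some circle about $z_i$ with radius in $[\alpha/2,\alpha]$ has distance at least $\ell^5$ from all of them. On this circle, Lemmas 7(ii) and 8 give $\|\mathcal M_0^{-1}\|\le C\ell^{-C}$. By (12), the same bound holds for $\mathcal M^{-1}$.

If $\mathcal M$ were invertible inside the circle, the maximum principle would give this bound at $z_i$ as well. That contradicts (12), because $\mathcal M_0(z_i)$ has a kernel. So $T_I$ has an eigenvalue with $|z-z_i|<\alpha$.

(b) We use the following observation. Suppose that the resolvent is bounded by $C/|\operatorname{Im}\lambda|$ on a closed disc of radius $r'$ about a real point $\lambda_0$, and that this disc contains no eigenvalue. The maximum principle for $(r'^2-(\lambda-\lambda_0)^2)(T_I-\lambda)^{-1}$ then gives $\|(T_I-\lambda_0)^{-1}\|\le2C/r'$. Thus a unit vector with residual $e$ forces an eigenvalue within $Ce$ of $\lambda_0$.

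First let $\alpha\le s$. Take $f=\chi e^{i\xi x_1}$, where $\alpha\xi^2=r$ and $\chi$ is a fixed smooth cutoff with compact support in $\Omega\cap\{x_2<1/8\}$. Then $Qf=0$, so $T_If=(1-P)f$. Its relative residual at $r/(1+r)$ is at most $C\sqrt{\alpha r}$. Lemma 3(i) supplies the resolvent bound, and (b) follows.

Now let $\alpha>s$. We restrict $T_I$ to functions that are odd about $x_1=1/2$. On them $A\ge\alpha/C$, so Lemma 3(ii) applies without modifying $A$. On one droplet, in local coordinates, take

$$f=\sin\frac{2\pi jx_1}{t\ell}\,\sin\frac{2\pi jx_2}{t\ell},$$

extend it by zero, and subtract its mirror image. Then $B_If=b_jf$ with $b_j=s(8\pi^2j^2/t^2-2\theta)$, and

$$T_If=\frac{b_j}{1+b_j}f+\frac{1-b_j}{1+b_j}Pf .$$

On each droplet, $f$ is orthogonal to affine functions. By $H^2$-regularity on the square,

$$|(f,Pg)|\le C\ell^2\|f\|\,\|\nabla^2Pg\|\le Cs\|f\|\|g\|$$

for all $g$. Hence $\|Pf\|\le Cs\|f\|$. Every $r\ge s$ lies within $C\sqrt{sr}$ of some $b_j$, which proves (b) in this case too.

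Only finitely many eigenvalues have been used. The statements therefore pass to the matrix $T$ once $h$, and then $c$, are small enough. The eigenvalues in (b) remain real by Lemma 3. A bump function on one droplet verifies (A2). ∎

## 6. Lower bounds

The next lemma limits the growth of a function that is small on a sufficiently dense discrete set.

**Lemma 10.** *Let $\psi\in\{0,\pi/2\}$ and $0<\sigma<\pi/(2\pi-2\psi)$. There are $\vartheta,\varphi\in(0,1/12)$ and $m_0\ge1$ with the following property.*

*Let $f$ be holomorphic on the closed unit disc, with $\log|f|\le m$ and $m\ge m_0$. Suppose that for every $r\in[\varphi,1/2]$ and each sign there is a point $z$ with*

$$|f(z)|\le1,\qquad\big||z|-r\big|\le\varphi/m,\qquad|\arg z\mp\psi|\le\varphi .$$

*Then $\log|f(z)|\le\vartheta^\sigma m$ for $|z|\le\vartheta$.*

*Proof.* Let $H_r$ be the harmonic measure of the unit circle in the unit disc slit along $e^{\pm i\psi}[r,1/3]$. Comparison in sectors gives $H_0(z)\le C|z|^{\pi/(2\pi-2\psi)}$. Beurling's estimate [13] gives $H_r\le C\sqrt r$ on $|z|\le r$. By the maximum principle, $H_r\le H_0+C\sqrt r$. We can thus fix $\vartheta$ and $r_1>0$ such that $H_{r_1}\le\vartheta^\sigma/2$ on $|z|\le\vartheta$.

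Let $n=\lceil m/\log(1/(4\varphi))\rceil$. For small $\varphi\le r_1$ and large $m_0$, we have $4n\le\vartheta^\sigma m/2$. Given $z_0$ on one of the slits, take the points $z_j$ belonging to the radii $|z_0|+j\varphi/n$, $1\le j\le n$. They satisfy

$$|z_j-z_0|\le2\varphi,\qquad|z_i-z_j|\ge|i-j|\varphi/(2n).$$

The Lagrange interpolant of $f$ at these points has modulus at most $(8n)^{n-1}/(n-1)!\le(8e)^n$ at $z_0$. Hermite's formula bounds the interpolation error by $2e^m(4\varphi)^n\le2$. Hence $\log|f|\le4n$ on the slits. The maximum principle gives $\log|f|\le4n+mH_{r_1}$, which proves the claim. ∎

Let $k^*(\ell,\alpha)$ be the supremum of $k(T)$ over all uniform meshes of the unit square, all $c>0$, and all active sets satisfying (A2).

**Theorem 11.** *Fix $\theta\in[0,1)$ and $\kappa\in(0,2)$. If $\ell\to0$ and $\log\alpha/\log\ell\to\kappa$, then*

$$k^*(\ell,\alpha)=\ell^{-E(\kappa)+o(1)},\qquad E(\kappa)=\begin{cases}1-\kappa/2,&0<\kappa\le2/3,\\ \kappa,&2/3\le\kappa\le1,\\ 1,&1\le\kappa<2.\end{cases}$$

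*Proof.* Since $s\to0$, assumption (A1) eventually holds with $\theta_0=(1+\theta)/2$. The upper bound follows from Theorem 5 for $\kappa>1$ and from Theorem 6 for $\kappa\le1$.

For the lower bound, we find $n\le C\ell^{-2}$ eigenvalues $\lambda_j$ such that

$$|p(0)|\le C\max_j|p(\lambda_j)|\qquad\text{whenever }\deg p\le k.\tag{13}$$

We do this for two choices of $T$ and $k$. In both, we assume that $|p(\lambda_j)|\le1$ and put $f(z)=p(z/(1+z))$. Note that $(1+z)^kf(z)$ is a polynomial of degree at most $k$.

*The droplet cloud.* Let $k=\lfloor\ell^{7\eta}\min(\ell^{-1},\alpha^{-1})\rfloor$. Take $\varphi$ from Lemma 10 with $\psi=\pi/2$ and $\sigma=1-\eta$. We use the eigenvalues of Proposition 9 and their conjugates.

Since $k\alpha\Lambda^6=o(\ell^\eta)$, we can select $k+1$ of the points in (a) whose moduli are at most $\ell^\eta$ and differ by at least $\ell^\eta/(4k)$. Lagrange interpolation gives $\log|f|\le Ck$ on $|z|\le\ell^\eta$.

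We now apply Lemma 10 repeatedly, shrinking the radius $\rho$ by the factor $\vartheta$ each time. If the bound ever falls below $m_0$, then (13) is proved. The successive bounds are

$$m_1(\rho)=Ck(\rho\ell^{-\eta})^{1-\eta}\le Ck\rho\,\ell^{-3\eta}.$$

The density hypothesis holds as long as $\varphi\rho\ge\delta\ell^{-\eta}$, because $m_1(\rho)\,\alpha\Lambda^6/\rho\to0$. At the end of this stage we have $\log|f|\le Ck\delta\ell^{-4\eta}$ on $|z|\le\delta$.

We continue from $\rho=\delta/C$, now with $\psi=0$, $\sigma=1/2-\eta$ and the real points in (b). For $\rho\ge\mu/C$, the new bounds satisfy

$$m_2(\rho)=Ck\delta\ell^{-4\eta}(\rho/\delta)^{1/2-\eta}\le Ck\ell^{1-6\eta}\sqrt{\rho/\mu}\le C\ell^\eta\sqrt{\rho/\mu}.$$

While $m_2(\rho)\ge m_0$, the ratio $\rho/\mu$ tends to infinity. Moreover, the relative gaps $C\sqrt{\mu/\rho}$ are $o(1/m_2(\rho))$. Lemma 10 therefore applies until the bound falls below $m_0$. This proves (13).

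*The empty active set.* Let $k=\lfloor\ell^{3\eta}s^{-1/2}\rfloor$. In the fine mesh limit, the mode $\cos(\pi jx_1)$ gives

$$z=\frac{1+ab}{a+b}=b+\frac{1-b^2}{a+b},\qquad a=\alpha\pi^2j^2,\qquad b=s\big((\pi\ell j)^2-2\theta\big).$$

For $a\ge1/s$ and $b\le1$ we have $z=b+O(s)$. On a fine mesh, every $r\in[s,1/2]$ is therefore within $C\sqrt{sr}$ of such a real point. Interpolation gives $\log|f|\le Ck$ on $|z|\le1/2$. The second iteration above, with the bounds $Ck\rho^{1/2-\eta}\le C\ell^\eta\sqrt{\rho/s}$, again proves (13).

*Passage to GMRES.* Let $y_j$ be unit left eigenvectors for the $\lambda_j$. There is a real unit vector $x$ with $|(x,y_j)|\ge n^{-2}/C$ for all $j$. Indeed, choose $x$ uniformly from the unit sphere in the span of their real and imaginary parts. Each condition then fails with probability less than $1/n$.

Put $N=\lfloor k/k(T)\rfloor$. By Definition 1, there is a polynomial $p$ of degree at most $k$ with $p(0)=1$ and $\|p(T)x\|\le2^{-N}$. Testing with the $y_j$ and using (13) gives $1\le Cn^22^{-N}$. Hence $N\le C\Lambda$, and so $k(T)\ge k/(C\Lambda)$.

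Since $\eta$ is arbitrary, the two examples give the exponents $\min(\kappa,1)$ and $1-\kappa/2$. Their maximum is $E(\kappa)$. ∎

For the implicit scheme, fix $\gamma$ and $\theta\in(0,1)$, and let $\varepsilon\to0$ with $\tau=4\theta^2\gamma\varepsilon^3$. Then $\ell$ is proportional to $\varepsilon$. Table 1 lists the consequences of Theorem 11.

| $\alpha$ | Real-spectrum prediction $\mu^{-1/2}$ | Worst case |
|---|---|---|
| $\sqrt\tau$, as in [7] | $\varepsilon^{-3/4}$ | $\varepsilon^{-1+o(1)}$ |
| $(\tau\gamma\varepsilon)^{1/4}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1+o(1)}$ |
| $(\tau\gamma\varepsilon)^{1/6}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/3+o(1)}$ |

Table 1: Order of the number of GMRES steps on the unit square.

**Remark 2.** The examples extend to the unit cube by taking everything independent of $x_3$. The exponent in Theorem 5 is therefore sharp for $d=3$ as well. On the cube, Theorem 6 gives at most $\ell^{-3/4-o(1)}$ steps for $\alpha=\ell^{1/2}$. We have not proved that $3/4$ is optimal there.

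## 7. Other available results

The matching strategy is due to Pearson and Wathen [18], who obtain eigenvalues in $[1/2,1]$ for Poisson control. Preconditioners for Cahn-Hilliard systems with smooth potentials are analysed in [8, 9].

For the obstacle potential, Bosch, Kahle and Stoll [6, Theorem 8] study the preconditioner obtained by dropping the penalty. They enclose its spectrum in a disc whose radius grows like $1/c$. Kumar [16] derives eigenvalue bounds for the problem without active nodes. Recent work on tumour growth models [5] demonstrates robustness through experiments. We know of no earlier GMRES bound for (1) that is uniform in the mesh, the penalty parameter and the active set.

The matrix $1-T$ is, up to similarity, the iteration matrix of a Douglas-Rachford splitting. For $\theta=0$, Lemma 1(i) follows from the classical nonexpansiveness property of Lions and Mercier [17]. Combined with coercivity, that argument gives a count of order $\mu^{-1}$, apart from the constant mode. For the first row of Table 1, this would be $\varepsilon^{-3/2}$.

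The closest general result is by Zhang and White [19], who accelerate ADMM by GMRES. They also encounter spectra contained in a disc and a segment, and they show for general matrices that acceleration can fail in the worst case. Our lower bounds are attained by the standard finite element Laplacian with an actual active set. The exponent $2/3$ comes from the density of the Laplacian's eigenvalues, which a bound in terms of condition numbers alone does not use.

Several tools are borrowed:

- Criteria for real eigenvalues based on indefinite inner products appear in [2].
- Outliers are removed by contour integration in [10] and counted through perturbation determinants in [11].
- Potential theory for Krylov methods, including discrete spectra, is developed in [12, 1].
- Frequency-dependent effective coefficients, as in Lemma 7, are familiar from high-contrast homogenization [20].
- Bögli [4] prescribes non-real eigenvalues by means of widely separated wells.

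## 8. Conclusions

Under (A1) and (A2), the matching preconditioner gives GMRES bounds that are independent of the mesh, the penalty parameter and the active set. Its non-real eigenvalues can nevertheless change the order of the iteration count. On the square, the choice $\alpha=(\tau\gamma\varepsilon)^{1/6}$ attains the smallest worst-case exponent among all scalings $\alpha=\ell^\kappa$ with $0<\kappa<2$.

These results are asymptotic and assume exact solves with both factors. The droplet clouds give Newton matrices for suitable iterates, on sufficiently fine meshes and for sufficiently small $c$. We have not shown that they occur along a typical Cahn-Hilliard evolution, and we make no claim about the best $\alpha$ at moderate $\varepsilon$.

## References

[1] B. Beckermann, A.B.J. Kuijlaars, Superlinear convergence of conjugate gradients, SIAM J. Numer. Anal. 39 (2001) 300–329.

[2] M. Benzi, V. Simoncini, On the eigenvalues of a class of saddle point matrices, Numer. Math. 103 (2006) 173–196.

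[3] J.F. Blowey, C.M. Elliott, The Cahn-Hilliard gradient theory for phase separation with non-smooth free energy. Part I, European J. Appl. Math. 2 (1991) 233–280.

[4] S. Bögli, Schrödinger operator with non-zero accumulation points of complex eigenvalues, Comm. Math. Phys. 352 (2017) 629–639.

[5] J. Bosch, P. Çiloğlu, C. Greif, M. Stoll, Preconditioning for diffuse interface tumor growth models, arXiv:2608.25537, 2026.

[6] J. Bosch, C. Kahle, M. Stoll, Preconditioning of a coupled Cahn-Hilliard Navier-Stokes system, Commun. Comput. Phys. 23 (2018) 603–628.

[7] J. Bosch, M. Stoll, P. Benner, Fast solution of Cahn-Hilliard variational inequalities using implicit time discretization and finite elements, J. Comput. Phys. 262 (2014) 38–57.

[8] P. Boyanova, M. Do-Quang, M. Neytcheva, Efficient preconditioners for large scale binary Cahn-Hilliard models, Comput. Methods Appl. Math. 12 (2012) 1–22.

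[9] S.C. Brenner, A.E. Diegel, L.-Y. Sung, A robust solver for a mixed finite element method for the Cahn-Hilliard equation, J. Sci. Comput. 77 (2018) 1234–1249.

[10] S.L. Campbell, I.C.F. Ipsen, C.T. Kelley, C.D. Meyer, GMRES and the minimal polynomial, BIT 36 (1996) 664–675.

[11] M. Demuth, M. Hansmann, G. Katriel, On the discrete spectrum of non-selfadjoint operators, J. Funct. Anal. 257 (2009) 2742–2759.

[12] T.A. Driscoll, K.-C. Toh, L.N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998) 547–578.

[13] J.B. Garnett, D.E. Marshall, Harmonic Measure, Cambridge University Press, 2005.

[14] M. Hintermüller, M. Hinze, M.H. Tber, An adaptive finite-element Moreau-Yosida-based solver for a non-smooth Cahn-Hilliard problem, Optim. Methods Softw. 26 (2011) 777–811.

[15] T. Kövari, Ch. Pommerenke, On Faber polynomials and Faber expansions, Math. Z. 99 (1967) 193–206.

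[16] P. Kumar, Preconditioners for saddle point problems on truncated domains in phase separation modelling, arXiv:1709.10339, 2017.

[17] P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[18] J.W. Pearson, A.J. Wathen, A new approximation of the Schur complement in preconditioners for PDE-constrained optimization, Numer. Linear Algebra Appl. 19 (2012) 816–829.

[19] R.Y. Zhang, J.K. White, GMRES-accelerated ADMM for quadratic objectives, SIAM J. Optim. 28 (2018) 3025–3056.

[20] V.V. Zhikov, On an extension of the method of two-scale convergence and its applications, Sb. Math. 191 (2000) 973–1014.
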